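\documentclass[a4paper]{article}
\usepackage[a4paper,hmargin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}_{\mathrm g}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cbb}{\mathbb{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{mexample}{Motivating Example}

\begin{document}
\title{Sharp Local Uncertainty Principles for Signals on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncertainty principles of Perraudin, Ricaud, Shuman and Vandergheynst bound the $\ell^p$ concentration of the coefficients of a graph filter frame by a power of the norm of one atom. For a bank of $K$ filters these bounds can exceed the truth by a factor of order $K^{1/p}$, and the local one is stated only for atoms. For $2<p<\infty$ we prove a local uncertainty principle that holds for every signal and attains the optimal constant up to a factor $1+\eps$. The bound at a vertex is determined by the atoms in a ball whose radius depends on $p$, $\eps$ and the filters, but not on the size, the degrees or the volume growth of the graph. We also find the smallest radius that determines the optimal constant to accuracy $\eps$. It is $2m\log\log(1/\eps)/\log(p-1)+O(m)$ for polynomial filters of degree $m$, and of order $\eps^{-1/(p\gamma)}$ for filters of smoothness $\gamma$. Finally, we show that on tree-like regions of a graph the new principle gains the full factor $K^{1/p}$.
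\end{abstract}

\section{Introduction}

Spectral graph wavelets and vertex-frequency transforms analyze a signal by passing it through a bank of functions of the graph Laplacian \cite{HVG,Shuman}. They are useful when their output is sparse. It is therefore natural to ask how concentrated the output can be, and how the answer changes from one part of the graph to another.

Following Lieb \cite{Lieb}, Perraudin, Ricaud, Shuman and Vandergheynst \cite{PRSV} gave two answers. Let $\A$ be the analysis operator of a frame $\{T_ig_k\}$ of localized filters with frame bounds $A\le B$, and let $s_p(c)=\|c\|_p/\|c\|_2$ for $p\ge2$. Their global principle \cite[Theorem 5]{PRSV} is
\begin{equation}\label{eq:oldglobal}
s_p(\A f)\le B^{1/p}A^{-1/2}\max_{i,k}\|T_ig_k\|_2^{1-2/p}.
\end{equation}
Their main result, the local principle \cite[Theorem 6]{PRSV}, takes the signal to be an atom:
\begin{equation}\label{eq:oldlocal}
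s_p(\A T_{i_0}g_{k_0})\le B^{1/p}A^{-1/2}\|T_{\tilde i}g_{\tilde k}\|_2^{1-2/p},
\end{equation}
where $(\tilde i,\tilde k)$ is the position of the largest coefficient. Both have versions for exponents below $2$. For tight frames, \eqref{eq:oldglobal} is exact at $p=2$ and $p=\infty$. In between, both bounds can be far from the truth.

\begin{mexample}[Part I: what the norm of an atom misses]
Take a tight frame generated by $K$ filters, with $A=B=1$. The squared norms of the $K$ atoms at a vertex add up to $1$, so the right side of \eqref{eq:oldglobal} is at least $K^{-1/2+1/p}$ on every graph. For a Gabor filter bank on a regular graph of degree at least $3$ and large girth, however, every signal has $s_p(\A f)=O(K^{-1/2})$.
\end{mexample}

We replace the norm of one atom by a norm of a cluster of atoms. Let $\kappa_\rho(i)$ be the best constant for the atoms centered within $\rho$ hops of the vertex $i$ (Definition \ref{def:kappa}). It depends only on the inner products between these atoms. One form of our main result, Theorem \ref{thm:local}, is the following. Fix $2<p<\infty$, $\eps>0$, and a filter bank that is continuous and tight on a compact interval. Then there is a radius $\rho$ such that, on every graph with spectrum in that interval and for every signal $f\ne0$,
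\begin{equation}\label{eq:headline}
s_p(\A f)^2\le(1+\eps)\sum_i\kappa_\rho(i)^2\,\frac{|f(i)|^2}{\|f\|_2^2},
\qquad\text{while}\qquad
\max_i\kappa_\rho(i)\le\max_{f'\ne0}s_p(\A f').
\end{equation}
So each region contributes in proportion to the energy that the signal has there, and the largest local constant is the optimal global constant up to a factor $1+\eps$. Three lines of earlier work are relevant.

\begin{itemize}
\item Most graph uncertainty principles compare a signal with its graph Fourier transform. They use spreads \cite{AL}, localization operators \cite{TBD,Erb,ZL}, or supports \cite{TV,RS,CCS}. For the $\ell^p$ concentration of filter frame coefficients on general graphs, we know of no bound sharper than those of \cite{PRSV}. On regular graphs with few short cycles, Brooks and Le Masson \cite{BLM} prove $\ell^2\to\ell^p$ bounds for spectral cluster operators. The tree estimate behind the motivating example uses the same method and is not new.

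\item Averaged quantities, such as the spectral density, are governed by the distribution of the balls in a graph \cite{RGBS}. Operator norms need not be. Testing the $\ell^2\to\ell^2$ norm of a finite range operator on sets of bounded diameter is the operator norm localization property of Chen, Tessera, Wang and Yu \cite{CTWY}. For spaces of bounded geometry it is equivalent to property A \cite{Sako} (see also \cite{SZ}), and it fails for expanders. We show that for the $\ell^2\to\ell^p$ norm with $p>2$ no geometric hypothesis is needed.

\item Our proof studies an extremal signal through the classical fixed point equation for matrix norms \cite{Boyd}. That a superlinear problem discourages splitting is the idea of concentration-compactness \cite{Lions}. Very fast decay of solutions of nonlinear lattice equations is also known \cite{AP,HL}, and Hundertmark and Lee \cite{HL} derive it from a self-consistency bound for the tails. We use an inequality of this kind for arbitrary sets, with leading constant exactly $1$. It can be read as a form of the link between hypercontractivity and small set expansion \cite{BBHKSZ}. It makes no reference to volumes, which is why the radius does not depend on the graph.
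\end{itemize}

\begin{mexample}[Part II: a graph with defects]
Now alter the graph of Part I in some region, for instance by nearly isolating a vertex. The optimal global constant may jump to order $1$. But \eqref{eq:headline} still gives $s_p(\A f)^2=O(1/K+\theta)$, where $\theta$ is the fraction of the energy of $f$ near the altered region. See Example \ref{ex:tree}.
\end{mexample}

Section \ref{sec:notation} defines the local constants. Section \ref{sec:global} shows that the global bound of \cite{PRSV} is the first term of a sequence of bounds converging to the optimal constant. Section \ref{sec:local} proves the local principle, recovers \eqref{eq:oldlocal}, and determines the optimal radius.

\section{Notation and local concentration constants}\label{sec:notation}

\subsection{Notation}
Graphs are finite, connected, undirected and weighted, with vertex set $V$, $|V|=N$, and combinatorial Laplacian $L$. We write $d$ for the hop distance, $\Ball(i,R)$ for the closed ball, and $e_i$ for the Kronecker delta at $i$. If $P$ is a polynomial of degree at most $m$, then $P(L)e_i$ is supported in $\Ball(i,m)$. Functions, including indicators $\one_S$, also denote multiplication operators. Throughout,
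\[
2<p<\infty,\qquad q=p/(p-1),\qquad [K]=\{0,\dots,K-1\},\qquad Z=V\times[K].
\]
As in \cite{PRSV}, we put $s_a(c)=\|c\|_2/\|c\|_a$ for $1\le a<2$, and $H(c)=-\sum_z|c(z)|^2\log|c(z)|^2$ when $\|c\|_2=1$.

\subsection{Filter banks}
A \emph{normalized bank} consists of continuous functions $h_0,\dots,h_{K-1}$ on a compact set $I\subset\mathbb R$ such that
\[
0<\alpha\le\sum_k|h_k(\lambda)|^2\le1\qquad(\lambda\in I).
\]
It is \emph{tight} if $\alpha=1$. We use it on graphs with spectrum $\sigma(L)\subset I$. The choice $I=\sigma(L)$ allows arbitrary filters on a given graph, and an interval $I$ gives statements that are uniform over graphs. The atoms, the analysis operator and the Gram matrix are
\[
\phi_{i,k}=h_k(L)e_i,\qquad \Phi f(z)=\langle f,\phi_z\rangle\quad(z\in Z),\qquad\Gamma=\Phi\Phi^*.
\]
We have $\|\Phi\|_{2\to2}\le1$, and the $(k,l)$ block of $\Gamma$ is $(\bar h_kh_l)(L)$. The entries of $\Gamma$ are the values of the ambiguity function of \cite{PRSV}.

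The frames of \cite{PRSV} have atoms $T_ig_k=\sqrt N g_k(L)e_i$, where $G=\sum_k|g_k|^2>0$. They can be normalized in two ways.
\begin{itemize}
\item[(N1)] Take $h_k=g_k/\sqrt G$. Then $\Phi$ is an isometry and $\A f=\Phi f^\sharp$, where $f^\sharp=(NG(L))^{1/2}f$. Hence $s_p(\A f)=\|\Phi f^\sharp\|_p/\|f^\sharp\|_2$. For a tight frame, $f^\sharp=\sqrt A f$.
\item[(N2)] Take $h_k=g_k/\sqrt{\max_IG}$. This keeps polynomial filters polynomial. If $I=\sigma(L)$, then $\A=\sqrt B\,\Phi$ and $\alpha=A/B$.
\end{itemize}
We measure the smoothness of a bank by
\[
E_m=\min_{\deg P_k\le m}\ \max_{\lambda\in I}\Big(\sum_k|h_k(\lambda)-P_k(\lambda)|^2\Big)^{1/2},
\qquad D(\eta)=\min\{m\ge0:E_m\le\eta\}.
\]
Then $E_m\le1$, and $D(\eta)$ is finite for $\eta>0$ by the Weierstrass theorem. If $\Phi_m$ is the analysis operator of the minimizing polynomials, then $\|\Phi-\Phi_m\|_{2\to2}\le E_m$.

\subsection{Local constants}
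\begin{definition}[Local constant]\label{def:kappa}
For a nonempty set $S\subset Z$, let
\[
\kappa(S)=\|\one_S\Phi\|_{2\to p}=\max\Big\{\Big\|\sum_{z\in S}x(z)\phi_z\Big\|_2:\ \|x\|_q=1\Big\}.
\]
Put $\kappa_R(i)=\kappa(\Ball(i,R)\times[K])$ and $\kappa=\kappa(Z)$.
\end{definition}
The two expressions agree by duality. The second shows that $\kappa(S)$ depends only on $\Gamma$ restricted to $S\times S$, and that $\kappa(\{z\})=\|\phi_z\|_2$. Under (N1), $\kappa=\max_{f\ne0}s_p(\A f)$ is the optimal global constant.

\begin{lemma}\label{lem:basic}
Let $\delta_0=\sqrt{\alpha/K}$.
\begin{itemize}
\item[(a)] We have $\max_{z\in S}\|\phi_z\|_2\le\kappa(S)\le\max_{z\in S}\|\phi_z\|_2^{1-2/p}\le1$. Every vertex carries an atom of norm at least $\delta_0$.
\item[(b)] Suppose that in two graphs the balls of radius $R+m$ around two given vertices induce isomorphic rooted weighted subgraphs. Then the values of $\kappa_R$ at these vertices differ by at most $2E_m$. The same holds for $\kappa(S)$, for corresponding sets $S$ of atoms centered within distance $R$ of the roots.
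\end{itemize}
\end{lemma}
\begin{proof}
(a) The lower bound is monotonicity in $S$. The upper bound follows, as in \cite{PRSV}, from $\|c\|_p^p\le\|c\|_\infty^{p-2}\|c\|_2^2$ with $c=\one_S\Phi f$. The last claim follows from $\sum_k\|\phi_{i,k}\|_2^2\ge\alpha$.

(b) If $x$ is supported in $S$ and $\|x\|_q=1$, then $\|\Phi^*x-\Phi_m^*x\|_2\le E_m\|x\|_2\le E_m$. The vector $\Phi_m^*x=\sum x(j,k)P_k(L)e_j$ is supported in the larger ball and is the same in both graphs.
\end{proof}

\section{Global uncertainty principles converging to the optimal constant}\label{sec:global}

Our upper bounds rest on the fact that the coefficients of an extremal signal cannot put mass on a set without putting much more mass on its neighborhood.

\begin{lemma}\label{lem:extremal}
Let $\Psi:\Cbb^V\to\Cbb^Z$ be a nonzero linear map. Put $\nu(S)=\|\one_S\Psi\|_{2\to p}$ and $\nu=\nu(Z)$. Let $f$ satisfy $\|f\|_2=1$ and $\|\Psi f\|_p=\nu$, and define
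\[
y=\Psi f/\nu,\qquad x=|y|^{p-2}y,\qquad u(S)=\|\one_Sy\|_p .
\]
Then $S\mapsto u(S)^p$ is a probability measure, $u(S)\le\nu(S)/\nu$, and $\Psi^*x=\nu f$. Moreover,
\begin{equation}\label{eq:peak}
\|y\|_\infty\ge\big(\nu/\|\Psi\|_{2\to2}\big)^{2/(p-2)},
\end{equation}
and for all $S,T\subset Z$,
\begin{equation}\label{eq:expand}
\nu^2u(S)\le\nu(S)\,\nu(T)\,u(T)^{p-1}+\|\one_S\Psi\Psi^*\one_{Z\setminus T}\|_{2\to2}.
\end{equation}
\end{lemma}
\begin{proof}
The first two claims are immediate. Since $|x|^q=|y|^p$, we have $\|\one_Tx\|_q=u(T)^{p-1}$ and $\|x\|_q=1$. By duality $\|\Psi^*x\|_2\le\nu$, while $\langle f,\Psi^*x\rangle=\nu\langle y,x\rangle=\nu$. The equality case of the Cauchy--Schwarz inequality gives $\Psi^*x=\nu f$. Inequality \eqref{eq:peak} follows from $1\le\|y\|_\infty^{p-2}\|y\|_2^2$ and $\|y\|_2\le\|\Psi\|_{2\to2}/\nu$. Finally, $\nu^2y=\Psi\Psi^*x$, so
\[
\nu^2\one_Sy=(\one_S\Psi)(\one_T\Psi)^*\one_Tx+\one_S\Psi\Psi^*\one_{Z\setminus T}\,x .
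\]
The first term has $\ell^p$ norm at most $\nu(S)\nu(T)\|\one_Tx\|_q$. For the second, use $\|\cdot\|_p\le\|\cdot\|_2$ and $\|x\|_2\le\|x\|_q=1$.
\end{proof}

Let $S_0(z)=\{z\}$. Let $S_{n+1}(z)$ consist of $S_n(z)$ and all $z'$ such that $\langle\phi_{z'},\phi_{z''}\rangle\ne0$ for some $z''\in S_n(z)$. The next theorem does not use the graph, and it applies to any finite frame after scaling.

\begin{theorem}[A hierarchy of global bounds]\label{thm:global}
Let $\{\phi_z\}$ be any finite family of vectors with $0<\|\Phi\|_{2\to2}\le1$. Define
\[
U_0(z)=\|\phi_z\|_2^{1-2/p},\qquad
U_n(z)=U_{n-1}(z)^{\frac1{p-1}}\,\kappa(S_n(z))^{\frac{p-2}{p-1}},\qquad U_n=\max_zU_n(z).
\]
Then $\kappa\le U_n$ for all $n\ge0$, and $U_n/\kappa\le(U_{n-1}/\kappa)^{1/(p-1)}$ for all $n\ge1$.
\end{theorem}

Under (N2), the bound $\kappa\le U_0$ is the inequality of \cite[Theorem 4]{PRSV} from which \eqref{eq:oldglobal} is derived. Each later bound is strictly better than the one before, unless that one is already optimal. For a normalized bank, Lemma \ref{lem:basic}(a) gives $U_0/\kappa\le\delta_0^{-2/p}$, and so
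\begin{equation}\label{eq:gap}
\kappa\le U_n\le\kappa\,(K/\alpha)^{\frac1{p(p-1)^n}} .
\end{equation}
For polynomial filters of degree $m$, the number $U_n(z)$ involves only atoms centered within $2mn$ hops of $z$.

\begin{proof}[Proof of Theorem \ref{thm:global}]
The second claim follows from $\kappa(S_n(z))\le\kappa$. For the first, apply Lemma \ref{lem:extremal} to $\Psi=\Phi$ and choose $z$ with $|y(z)|=\|y\|_\infty$. Put $u_n=u(S_n(z))$ and $\nu_n=\kappa(S_n(z))>0$. We show by induction that
\begin{equation}\label{eq:induct}
u_n\ge\frac{\nu_n}{\kappa}\Big(\frac{\kappa}{U_n(z)}\Big)^{p/(p-2)} .
\end{equation}
For $n=0$ the right side is $\kappa^{2/(p-2)}$, so this follows from \eqref{eq:peak}. For $S=S_n(z)$ and $T=S_{n+1}(z)$, the last term of \eqref{eq:expand} vanishes. Thus \eqref{eq:induct} for $n$ gives
\[
u_{n+1}^{p-1}\ge\frac{\kappa^2u_n}{\nu_n\nu_{n+1}}
\ge\frac{\kappa}{\nu_{n+1}}\Big(\frac{\kappa}{U_n(z)}\Big)^{\frac p{p-2}}
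=\bigg[\frac{\nu_{n+1}}{\kappa}\Big(\frac{\kappa}{U_{n+1}(z)}\Big)^{\frac p{p-2}}\bigg]^{p-1},
\]
where the equality uses $(\kappa/U_{n+1}(z))^{p-1}=(\kappa/U_n(z))(\kappa/\nu_{n+1})^{p-2}$. This proves \eqref{eq:induct}. Since also $u_n\le\nu_n/\kappa$, we obtain $\kappa\le U_n(z)$.
\end{proof}

\section{Sharp local uncertainty principles}\label{sec:local}

Theorem \ref{thm:global} assigns the same bound to all signals, and it is informative only when many pairs of atoms are exactly orthogonal. We now remove both restrictions.

\subsection{Local uncertainty principle}
Join two bands $k\ne l$ if $h_kh_l$ is not identically zero on $I$, and let $d'$ be the resulting path distance on $[K]$, which may be infinite. For $S\subset Z$, put
\[
S^{(R,r)}=\{(j,l):\ d(i,j)\le R\text{ and }d'(k,l)\le r\text{ for some }(i,k)\in S\}.
\]
A \emph{box of size $(R,r)$} is a set $\{z\}^{(R,r)}$. We first record that distant sets of atoms interact weakly. The argument is the usual polynomial approximation \cite{HVG,Shuman}, applied to operator norms.

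\begin{lemma}\label{lem:off}
Let $m\ge0$ and $X,Y\subset V$.
\begin{itemize}
\item[(a)] If $d(X,Y)>m$, then $\|\one_{X\times[K]}\Phi\one_Y\|_{2\to2}\le E_m$.
\item[(b)] For every $S\subset Z$, we have $\|\one_S\Gamma\one_{Z\setminus S^{(2m,1)}}\|_{2\to2}\le3E_m$.
\item[(c)] If $d(X,Y)>2m$ and $\chi:V\to\Cbb$, then $\|\one_{X\times[K]}\Phi\chi\Phi^*\one_{Y\times[K]}\|_{2\to2}\le2E_m\|\chi\|_\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) This holds because $\one_{X\times[K]}\Phi_m\one_Y=0$.

(b) Let $\tilde\Gamma$ have $(k,l)$ block $(\bar P_kP_l)(L)$ if $d'(k,l)\le1$, and $0$ otherwise. Then $\one_S\tilde\Gamma\one_{Z\setminus S^{(2m,1)}}=0$. After diagonalizing $L$, the matrix $\Gamma-\tilde\Gamma$ is a direct sum of $K\times K$ matrices, one for each eigenvalue $\lambda$. The $(k,l)$ entry of such a matrix is either $(\bar h_kh_l-\bar P_kP_l)(\lambda)$ or $0$. With $h=(h_k(\lambda))_k$ and $P=(P_k(\lambda))_k$, its Frobenius norm is at most $\|h-P\|_2(\|h\|_2+\|P\|_2)\le E_m(2+E_m)\le3E_m$.

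(c) Let $X'$ be the set of vertices within distance $m$ of $X$. Then $d(X,V\setminus X')>m$ and $d(X',Y)>m$. Write $\chi=\one_{V\setminus X'}\chi+\chi\one_{X'}$ and apply (a) to each term.
\end{proof}

\begin{definition}[Testing size]\label{def:size}
Let $0<\eps<1$, $0<\delta\le\delta_0$ and $\omega=2^{-1/(2p)}$. For $0<t\le1$ put $t_n=\omega\,(t/\omega)^{(p-1)^{-n}}$, so that $t_0=t$ and $t_n\to\omega$. Let $n(t)$ be the least $n\ge0$ with $t_n\ge\omega^2$, and let
\[
R(t)=2\sum_{0\le n<n(t)}D\big(\tfrac13(1-\omega^{p-2})\,\delta^2\,t_n\big).
\]
With $t'=\delta^{2/(p-2)}$ and $t''=\eps^{1/p}$, the \emph{testing size} is $(R,r)=\big(R(t')+R(t''),\ n(t')+n(t'')\big)$.
\end{definition}
The testing size depends only on $p$, $\eps$, $\delta$ and the sequence $(E_m)$. One may always take $\delta=\delta_0$.

\begin{theorem}[Sharp local uncertainty]\label{thm:local}
Fix a normalized bank, $2<p<\infty$, $0<\eps<1$ and $0<\delta\le\delta_0$. Let $Q$ range over the boxes of the testing size $(R,r)$. On every graph with $\sigma(L)\subset I$, the following hold.
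\begin{itemize}
\item[(i)] Let $w(z)=\max\{\delta,\ \max_{Q\ni z}\kappa(Q)\}$. For every signal $f$,
\begin{equation}\label{eq:main}
\sum_{z\in Z}\frac{|\Phi f(z)|^p}{w(z)^p}\le\frac{\|f\|_2^p}{1-\eps}.
\end{equation}
More generally, \eqref{eq:main} holds for every weight $w\ge\delta$ such that $\|\one_Qw^{-1}\Phi\|_{2\to p}\le1$ for all $Q$.
\item[(ii)] For every signal $f$ and every integer $m\ge0$,
\begin{equation}\label{eq:vertex}
\|\Phi f\|_p^2\le\frac{1+E_m^2/\delta_0^2}{(1-\eps)^{2/p}}\sum_{i\in V}\kappa_{2R+m}(i)^2\,|f(i)|^2 .
\end{equation}
\item[(iii)] The optimal constant satisfies
\[
(1-\eps)^{1/p}\,\kappa\le\max_Q\kappa(Q)\le\max_i\kappa_R(i)\le\kappa .
\]
\end{itemize}
\end{theorem}

Part (ii), with $m$ large and a smaller $\eps$, gives \eqref{eq:headline}. Part (i) is local in frequency as well as in the vertex domain.

The weights are optimal in every region, in the following sense. Suppose that a positive weight $w'$ satisfies $\|\Phi f/w'\|_p\le\|f\|_2$ for all $f$. Then $\kappa(Q)\le\max_Qw'$ for every $Q$. So $w(z)$ is at most the larger of $\delta$ and the maximum of $w'$ on $\{z\}^{(2R,2r)}$. Similarly, if $v'\ge0$ and $\|\Phi f\|_p\le\|v'f\|_2$ for all $f$, then Lemma \ref{lem:off}(a) gives $\kappa_\rho(i)\le E_m+\max_{\Ball(i,\rho+m)}v'$ for all $\rho$ and $m$.

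\begin{proof}[Proof of Theorem \ref{thm:local}]
We first prove a general claim. Suppose that a linear map $\Psi:\Cbb^V\to\Cbb^Z$ satisfies
\begin{equation}\label{eq:hyp}
\|\Psi\|_{2\to2}\le\delta^{-1},\qquad
\|\one_S\Psi\Psi^*\one_{Z\setminus S^{(2m,1)}}\|_{2\to2}\le3\delta^{-2}E_m,\qquad
\|\one_Q\Psi\|_{2\to p}\le1
\end{equation}
for all $S$, $m$ and $Q$. We claim that $\nu=\|\Psi\|_{2\to p}$ satisfies $\nu^p\le1/(1-\eps)$.

We may assume $\nu>1$, and we use the notation of Lemma \ref{lem:extremal}. Dividing \eqref{eq:expand} by $\nu^2$ gives
\[
u(S)\le u\big(S^{(2m,1)}\big)^{p-1}+3\delta^{-2}E_m .
\]
If $u(S)>t_n$ and $m=D(\frac13(1-\omega^{p-2})\delta^2t_n)$, it follows that
\[
u\big(S^{(2m,1)}\big)^{p-1}>\omega^{p-2}t_n=t_{n+1}^{p-1}.
\]
Apply this for $n=0,\dots,n(t)-1$. By the triangle inequality and $\omega^{2p}=\frac12$,
\begin{equation}\label{eq:half}
u(S)>t\quad\Longrightarrow\quad u\big(S^{(R(t),n(t))}\big)^p>\tfrac12 .
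\end{equation}
By \eqref{eq:peak} there is a point $z$ with $u(\{z\})\ge(\delta\nu)^{2/(p-2)}>t'$. Let $Q=\{z\}^{(R,r)}$, and suppose that $u(Z\setminus Q)>t''$. By \eqref{eq:half}, the sets $\{z\}^{(R(t'),n(t'))}$ and $(Z\setminus Q)^{(R(t''),n(t''))}$ both have probability greater than $\frac12$, so they meet. Then some point of $Z\setminus Q$ lies in $\{z\}^{(R,r)}=Q$, which is absurd. Hence $u(Q)^p\ge1-\eps$, and
\[
1\ge\nu(Q)^p\ge\nu^pu(Q)^p\ge(1-\eps)\nu^p .
\]
This proves the claim. We used only the symmetry of $d'$ and its triangle inequality, so the claim also holds when $d'$ is replaced by $0$ in the definition of neighborhoods and boxes.

(i) Take $\Psi=w^{-1}\Phi$. The first two conditions in \eqref{eq:hyp} follow from $w\ge\delta$ and Lemma \ref{lem:off}(b). The third is the hypothesis on a general weight. It holds for the specific weight because $w\ge\kappa(Q)$ on $Q$.

(ii) Replace $d'$ by $0$, so that boxes are the sets $Q=\Ball(j,R)\times[K]$. Put $v(i)=\kappa_{2R+m}(i)$, $C=(1+E_m^2/\delta_0^2)^{1/2}$ and $\Psi=C^{-1}\Phi v^{-1}$. Lemma \ref{lem:basic}(a) gives $v\ge\delta_0\ge\delta$. Together with Lemma \ref{lem:off}(c) for $\chi=v^{-2}$, this gives the first two conditions in \eqref{eq:hyp}. For the third, let $X=\Ball(j,R+m)$. If $i\in X$, then $\Ball(j,R)\subset\Ball(i,2R+m)$, so $v(i)\ge\kappa(Q)$. By Lemma \ref{lem:off}(a) and the Cauchy--Schwarz inequality,
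\[
\|\one_Q\Phi v^{-1}f\|_p\le\|\one_Xf\|_2+\frac{E_m}{\delta_0}\|\one_{V\setminus X}f\|_2\le C\|f\|_2 .
\]
The claim now bounds $\|\Psi(vf)\|_p$, and this is \eqref{eq:vertex}.

(iii) By Lemma \ref{lem:basic}(a), $\max_Q\kappa(Q)\ge\delta_0\ge\delta$. So the specific weight in (i) has maximum $\max_Q\kappa(Q)$, and \eqref{eq:main} gives the first inequality. The other two follow from the monotonicity of $\kappa(S)$.
\end{proof}

The next corollary restates the result for an arbitrary frame $\{T_ig_k\}$, tight or not, and extends it to the other concentration measures.

\begin{corollary}\label{cor:all}
Use the normalization (N1), and put $\bar w=(1-\eps)^{-1/p}w$ with $w$ as in Theorem \ref{thm:local}(i). Let $f\ne0$ and $c=\A f/\|\A f\|_2$. For every $\tau\ge0$,
\begin{equation}\label{eq:tau}
s_p(\A f)^p\le\tau^{p-2}+\max_{z:\,|c(z)|>\tau}\bar w(z)^p,
\end{equation}
where an empty maximum is $0$. Moreover, for $1\le a<2$,
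\begin{equation}\label{eq:entropy}
\frac{2a}{2-a}\log\frac1{s_a(\A f)}\ \ge\ H(c)\ \ge\ \frac{2p}{p-2}\sum_z|c(z)|^2\log\frac1{\bar w(z)} .
\end{equation}
\end{corollary}
\begin{proof}
Applying \eqref{eq:main} to $f^\sharp$ gives $\sum|c|^p\bar w^{-p}\le1$. Hence the terms with $|c(z)|>\tau$ contribute to $\|c\|_p^p$ at most the maximum in \eqref{eq:tau}. The other terms contribute at most $\tau^{p-2}$. For \eqref{eq:entropy}, Jensen's inequality for the probability distribution $|c|^2$ gives
\[
\log\|c\|_a^a\ge\frac{2-a}2H(c),\qquad
0\ge\log\sum|c|^p\bar w^{-p}\ge-\frac{p-2}2H(c)+p\sum|c|^2\log\frac1{\bar w}. \qedhere
\]
\end{proof}

The local principle of \cite{PRSV} is the endpoint $\tau=\|c\|_\infty$ of \eqref{eq:tau}, where the local constants play no role. Indeed, $\|c\|_\infty\le A^{-1/2}\|T_{\tilde i}g_{\tilde k}\|_2$, so this choice gives \eqref{eq:oldlocal} with $A$ in place of $B$. Its counterpart for the exponent $q$ follows from H\"older's inequality $s_q\le s_p$. Thus \eqref{eq:tau}, optimized over $\tau$, is never worse than \eqref{eq:oldlocal}.

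\subsection{The optimal radius}
For a class of normalized banks, let $R^*(\eps)$ be the least $R$ such that $\max_i\kappa_R(i)^p\ge(1-\eps)\kappa^p$ for every bank in the class and every graph with $\sigma(L)\subset I$. In the two basic classes, the radius of Definition \ref{def:size} has the best possible dependence on $\eps$.

\begin{theorem}[Optimal radius]\label{thm:radius}
Let $2<p<\infty$ and let $\eps\to0$.
\begin{itemize}
\item[(i)] Fix $K\ge1$ and $0<\alpha\le1/9$. For the banks with lower bound $\alpha$ that consist of at most $K$ polynomials of degree at most $m$, where $m\ge1$,
\[
R^*(\eps)=2m\Big(\frac{\log\log(1/\eps)}{\log(p-1)}+O_{p,K,\alpha}(1)\Big).
\]
\item[(ii)] Fix $K\ge2$ and $M,\gamma>0$. For the tight banks of at most $K$ filters with $E_m\le M(m+1)^{-\gamma}$ for all $m\ge0$,
\[
R^*(\eps)\asymp\eps^{-1/(p\gamma)},
\]
with constants depending on $p,K,M,\gamma$.
\end{itemize}
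\end{theorem}
The proof is in Section \ref{app:radius}. Both lower bounds already occur on ring graphs. In this respect, large degrees and rapid volume growth cost nothing.

\subsection{Illustrative examples}

\begin{example}[Gabor banks on graphs with tree-like regions]\label{ex:tree}
Fix an integer $b\ge2$, a compact interval $I\supset[0,2b+2]$ and a constant $C_0$. Consider a tight bank on $I$ in which each $h_k$ vanishes outside an interval of length $C_0/K$, and $h_kh_l=0$ for $|k-l|\ge2$. Graph Gabor banks with half-overlapping windows are of this form. Constants in this example depend only on $b$, $p$ and $C_0$.

Take $\eps=\frac12$, $\delta=\delta_0=K^{-1/2}$ and $m=D(K^{-1/2})$. Let $X$ be the set of vertices whose ball of radius $2R+2m$ does not induce a ball of the unweighted $(b+1)$-regular tree. On that tree all local constants are $O(K^{-1/2})$; see Section \ref{app:tree}. The proof of Lemma \ref{lem:basic}(b) applies unchanged when one of the graphs is the infinite tree. So $\kappa_{2R+m}(i)\le C_1K^{-1/2}$ for $i\notin X$, with a constant $C_1\ge1$. By \eqref{eq:vertex}, every signal satisfies
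\begin{equation}\label{eq:tree}
s_p(\Phi f)^2\le4\Big(\frac{C_1^2}K+\frac{\|\one_Xf\|_2^2}{\|f\|_2^2}\Big).
\end{equation}

To compare this with \eqref{eq:oldlocal}, let $f=\phi_{z_0}$ be the largest atom at a vertex whose distance from $X$ exceeds $D(1/K)$. Then $\|f\|_2^2\ge1/K$ and $\|\one_Xf\|_2\le1/K$, so \eqref{eq:tree} gives $s_p(\Phi f)=O(K^{-1/2})$. If $\tilde z$ is the position of the largest coefficient, then
$\|\phi_{z_0}\|_2^2\le|\langle\phi_{z_0},\phi_{\tilde z}\rangle|\le\|\phi_{z_0}\|_2\|\phi_{\tilde z}\|_2$.
So the right side of \eqref{eq:oldlocal}, which equals $\|\phi_{\tilde z}\|_2^{1-2/p}$, is at least $K^{-1/2+1/p}$. The gain is of order $K^{1/p}$.

On a $(b+1)$-regular graph of sufficiently large girth, $X$ is empty. We then gain the same factor over \eqref{eq:oldglobal}, and by \eqref{eq:gap} no larger gain is possible. In this case $w\le C_1K^{-1/2}$, and \eqref{eq:entropy} gives
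\[
s_1(\Phi f)\le\big(2C_1K^{-1/2}\big)^{p/(p-2)}
\]
for every signal. Choosing $p$ near $2$ gives any prescribed power of $1/K$, once the girth is large enough. The global bound of \cite{PRSV} for $s_1$ is $\max_z\|\phi_z\|_2\ge K^{-1/2}$.
\end{example}

\begin{example}[Exponents below two]\label{ex:below}
We do not claim that \eqref{eq:entropy} is sharp. In fact, for $1\le a<2$, no fixed accuracy of polynomial approximation makes the optimal bound for $s_a$ a local quantity.

Let $0<\eta<1$, and take two rings whose lengths $N_1\ne N_2$ are odd primes. Their spectra meet only at $0$. So there is a continuous real function $\psi$ on $[0,4]$ that vanishes on the first spectrum and satisfies $\psi(2-2\cos(2\pi j/N_2))=2\pi j^2/N_2$ for $0\le j<N_2/2$. The bank $h_0=\sqrt{1-\eta^2}$, $h_1=\eta e^{\mathrm i\psi}$ is tight and has $E_0\le\eta$.

On the first ring, $s_a(\Phi e_i)\ge1/(1+\eta)$. On the second ring, every entry of the unitary matrix $F=e^{-\mathrm i\psi(L)}$ is a normalized quadratic Gauss sum, of modulus $N_2^{-1/2}$. Let $a'$ be the exponent conjugate to $a$. H\"older's inequality and the Riesz--Thorin theorem for $F^{-1}$ give
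\[
\|f\|_2^2\le\|f\|_a\|f\|_{a'}\le N_2^{\frac12-\frac1a}\|f\|_a\|Ff\|_a
\le\frac{N_2^{\frac12-\frac1a}}{\eta\sqrt{1-\eta^2}}\,\|\Phi f\|_a^2 .
\]
Take $\eta$ small and then both primes large. The two rings have the same balls up to any prescribed radius, yet $\max_fs_a(\Phi f)$ is near $1$ on the first and near $0$ on the second.
\end{example}

\section{Conclusion}
Perraudin et al.\ observed that their global bound is the maximum of their local bounds. Theorem \ref{thm:local} shows that for $2<p<\infty$ the optimal constant itself has this structure, up to any prescribed accuracy and uniformly over all graphs, and that the local constants control every signal. The price is that a local constant is the value of an optimization problem on a ball and has no closed form in general. On graphs of bounded degree, the size of that problem is independent of $N$.

Theorem \ref{thm:radius} settles how the radius depends on the accuracy. We have not determined its optimal dependence on the number of filters, or on $p$ as $p\to2$.

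\section{Appendix}

\subsection{Proof of Theorem \ref{thm:radius}}\label{app:radius}

\paragraph{Upper bounds.}
We apply Theorem \ref{thm:local}(iii) with $\delta=\sqrt{\alpha/K}$. By Definition \ref{def:size}, $n(t)$ is the least $n\ge0$ with $(p-1)^n\ge2p\log_2(1/t)-1$. Hence
\[
r=\frac{\log\log(1/\eps)}{\log(p-1)}+O_{p,\delta}(1).
\]
In case (i) we have $D(\eta)\le m$ for all $\eta>0$, so $R\le2mr$.

In case (ii) we have $D(\eta)\le(M/\eta)^{1/\gamma}$. For $n<n(t)$,
\[
t_{n+1}/t_n=(\omega/t_n)^{\frac{p-2}{p-1}}>\omega^{-\frac{p-2}{p-1}}>1 .
\]
Summing a geometric series gives $R(t)\le C_{p,\gamma}(M/(\delta^2t))^{1/\gamma}$. Therefore $R=O(\eps^{-1/(p\gamma)})$.

\medskip
For the lower bounds we use unweighted rings and $I=[0,4]$. Let $J$ be the cyclic shift, so that $L=2-J-J^{-1}$. Let $Y_n(\lambda)$ be the Chebyshev polynomial of degree $n$ evaluated at $1-\lambda/2$. Then $|Y_n|\le1$ on $I$ and $Y_n(L)=\frac12(J^n+J^{-n})$. By symmetry, $\nu=\kappa_R(i)$ does not depend on $i$. Since $\kappa\le1$, the inequality $\nu^p\ge(1-\eps)\kappa^p$ implies $\eps\ge\kappa^p-\nu^p$. So it suffices to bound $\kappa^p-\nu^p$ from below for each $R$.

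\paragraph{Lower bound in (i).}
Take a ring with $N>2R+2m$ vertices and the single filter $h=(2+Y_m)/3$, which has values in $[\frac13,1]$. The matrices $\Phi=h(L)$ and $\Gamma=h(L)^2$ have nonnegative entries, and $\Gamma(j\pm2m,j)\ge\frac1{36}$. Let $Q=\{-R,\dots,R\}$ and apply Lemma \ref{lem:extremal} to $\Psi=\one_Q\Phi$. Here $\frac13\le\nu\le1$. Because $|\Phi f|\le\Phi|f|$, we can take the extremal signal $f$ to be nonnegative.

Put $c=\Phi f\ge0$ on the whole ring. The vector $x$ is supported in $Q$, where it equals $(c/\nu)^{p-1}\ge c^{p-1}$. From $\Phi^*x=\nu f$ we get $c=\Gamma x/\nu\ge\Gamma x$. Thus $\tilde c=36^{-1/(p-2)}c$ satisfies
\[
\tilde c(j\pm2m)\ge\tilde c(j)^{p-1}\qquad(j\in Q).
\]
By \eqref{eq:peak}, some $j_0\in Q$ has $c(j_0)\ge\nu^{p/(p-2)}\ge3^{-p/(p-2)}$. Walk from $j_0$ toward the nearer end of $Q$ in steps of length $2m$. After at most $R/(2m)+1$ steps we reach a first vertex $j\notin Q$. Therefore
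\[
\kappa^p-\nu^p\ge c(j)^p\ge\exp\big(-C_p\,(p-1)^{R/(2m)}\big).
\]
Taking $R=R^*(\eps)$ and then two logarithms gives the lower bound.

\paragraph{Lower bound in (ii).}
Put $n=2R+1$ and $\theta=c_0n^{-\gamma}$, where $c_0=\min\{\frac12,\ M\inf_{l\ge1}l!/l^\gamma\}>0$. Consider the tight bank $h_0=\cos(\theta Y_n)$, $h_1=\sin(\theta Y_n)$. Given $m$, let $l=\lfloor m/n\rfloor+1$. Truncating the exponential series of $e^{\mathrm i\theta Y_n}$ after $l$ terms gives a polynomial of degree $(l-1)n\le m$. Its real and imaginary parts show that
\[
E_m\le\theta^l/l!\le M(ln)^{-\gamma}\le M(m+1)^{-\gamma}.
\]
So the bank belongs to the class.

On the ring with $4n$ vertices, $Y=Y_n(L)$ satisfies $Y^2=\frac12(1+J^{2n})$ and $Y^3=Y$. The blocks of $\Gamma$ are therefore
\[
\Gamma_{00}=1-(\sin^2\theta)\,Y^2,\qquad\Gamma_{11}=(\sin^2\theta)\,Y^2,\qquad\Gamma_{01}=\Gamma_{10}=\tfrac12(\sin2\theta)\,Y .
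\]
Any two vertices of a ball of radius $R$ are less than $n$ apart, so the atoms centered in such a ball are mutually orthogonal. Their largest squared norm is $\xi=1-\frac12\sin^2\theta$. Since $\|x\|_2\le\|x\|_q$, Definition \ref{def:kappa} gives $\nu=\sqrt\xi$. The unit signal $\phi_{i,0}/\sqrt\xi$ has coefficient $\sqrt\xi$ at $(i,0)$ and coefficient $\sin(2\theta)/(4\sqrt\xi)\ge\theta/4$ at $(i+n,1)$. Hence
\[
\kappa^p-\nu^p\ge(\theta/4)^p=(c_0/4)^p\,(2R+1)^{-p\gamma},
\]
which gives the lower bound. \qed

\subsection{Local constants of the regular tree}\label{app:tree}
We use the following standard facts about the $(b+1)$-regular tree with $b\ge2$ \cite[Chapter II]{FN}. The spectral measure of $L$ at a vertex has a bounded density $\varrho$. The operator $\Sigma_n$ that sums over spheres of radius $n$ equals $N_n\varphi_n(L)$. Here $N_n\le2b^n$ is the size of such a sphere, and the spherical function $\varphi_n$ satisfies $|\varphi_n|\le(n+1)b^{-n/2}$ on the spectrum. For continuous $F$, the kernel of $F(L)$ at distance $n$ equals $\int F\varphi_n\varrho\,d\lambda$.

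We have $\|\Sigma_n\|_{1\to\infty}=1$ and $\|\Sigma_n\|_{2\to2}\le2(n+1)b^{n/2}$. Interpolating between these bounds, as in \cite{BLM}, gives
\[
\|F(L)\|_{q\to p}\le\|\varrho\|_\infty\|F\|_{L^1(I)}\sum_{n\ge0}(n+1)b^{-n/2}\big(2(n+1)b^{n/2}\big)^{2/p}=C_{b,p}\|F\|_{L^1(I)},
\]
where the series converges because $p>2$. For the bank of Example \ref{ex:tree}, $\int_I|h_k|^2\le C_0/K$, and the ranges of $h_k(L)$ and $h_l(L)$ are orthogonal when $|k-l|\ge2$. So every finitely supported $x=(x_k)_{k\in[K]}$ satisfies
\[
\Big\|\sum_kh_k(L)x_k\Big\|_2^2\le3\sum_k\big\langle|h_k|^2(L)x_k,x_k\big\rangle
\le\frac{3C_0C_{b,p}}K\sum_k\|x_k\|_q^2\le\frac{3C_0C_{b,p}}K\|x\|_q^2 .
\]
The last step uses $q\le2$. Thus $\kappa(S)=O(K^{-1/2})$ for every finite set $S$ of atoms on the tree.

\end{document}
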